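# A one-derivative proof of the regret bound for temporal expert advice

Claude

*Autonomous unpublished manuscript*

**Temporal expert advice (TEA) is an exponentially weighted forecaster that counts the loss of round $k$ with a coefficient $\lambda^{k-1}$, where $\lambda>1$. For $N$ experts, a learning rate $\eta>0$, and a loss that is convex in the prediction and takes values in $[0,\varepsilon]$, Morino et al. bounded its regret at time $t$ by $\ln N/\eta+(\varepsilon^2\eta/8)(\lambda^{2t}-1)/(\lambda^2-1)$. Their proof takes the constant $1/8$ from Hoeffding's lemma. Here we prove the same bound without assuming that lemma. We measure each loss from the midpoint of its range and average a scalar inequality of Delyon, which is verified by one differentiation. No second derivative, Taylor remainder, change of measure or variance bound is needed. The proof covers all nonnegative coefficients.**

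Exponential weighting is a basic method of prediction with expert advice [1,2]. Morino et al. [3] adapted it to short and unstable biomarker series by emphasizing recent losses, and their main theorem, Eq. (5) of Ref. 3, bounds the resulting regret. Its proof follows Theorem 2.2 of Ref. 2. The total weight of the experts is tracked over time, and its change in one round is estimated by Hoeffding's lemma [4]. The discounted analysis of Chernov and Zhdanov [5] cites the same lemma. Tracking the total weight is routine, so the substance of the theorem lies in the one-round estimate.

The usual proofs of this estimate bound the second derivative of the logarithm of a moment generating function and then integrate twice [4,6,7]. Continuous-time analyses [8,9] give another route, which in its general form [9] rests on the strong convexity of entropy. A more elementary textbook argument averages a quadratic upper bound on the exponential function, but it yields $1/2$ in place of $1/8$ (Theorem 7.3 of Ref. 10). In this paper, we show that an argument of this elementary kind yields $1/8$. The quadratic bound that we use is due to Delyon [11], who applied it to sums of centred random variables. Our contribution is to apply it around the midpoint of the range rather than around the mean, which gives the full constant directly.

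## Results

**The forecaster.** In round $k$, expert $i\in\{1,\dots,N\}$ gives advice $f_{i,k}$ in a convex set. The forecaster then predicts $p_k$, and the outcome $y_k$ is revealed. Let $l$ be a loss function, $\eta>0$ a learning rate, and $a_1,a_2,\dots$ nonnegative coefficients. The accumulated losses and the regret are

$$
L_{i,t}=\sum_{k=1}^{t}a_k\,l(f_{i,k},y_k),\qquad L_t=\sum_{k=1}^{t}a_k\,l(p_k,y_k),\qquad R_t=L_t-\min_i L_{i,t}. \tag{1}
$$

The weights and the prediction are

$$
w_{i,k}=e^{-\eta L_{i,k}},\qquad W_k=\sum_{i=1}^{N}w_{i,k},\qquad p_k=\sum_{i=1}^{N}\frac{w_{i,k-1}}{W_{k-1}}\,f_{i,k}. \tag{2}
$$

In particular, $W_0=N$. TEA corresponds to $a_k=\lambda^{k-1}$ or $a_k=\lambda^k$ with $\lambda>1$.

**Upper bound of the regret.** Assume that $l$ is convex in its first argument and that $0\le l(f_{i,k},y_k)\le\varepsilon$ for all $i$ and all $k\le t$. Then

$$
R_t\le\frac{\ln N}{\eta}+\frac{\varepsilon^2\eta}{8}\sum_{k=1}^{t}a_k^2. \tag{3}
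$$

For $a_k=\lambda^{k-1}$, summing the geometric series gives the theorem of Ref. 3:

$$
R_t\le\frac{\ln N}{\eta}+\frac{\varepsilon^2\eta}{8}\cdot\frac{\lambda^{2t}-1}{\lambda^2-1}. \tag{4}
$$

The assumptions are those used in the proof in Ref. 3 (see Methods).

**Proof of the upper bound.** First, the function $g(x)=(1+x+x^2/3)\,e^{x^2/6-x}$ has derivative

$$
g'(x)=\Big[1+\frac{2x}{3}+\Big(\frac{x}{3}-1\Big)\Big(1+x+\frac{x^2}{3}\Big)\Big]e^{x^2/6-x}=\frac{x^3}{9}\,e^{x^2/6-x}.
$$

This has the sign of $x$, so $g(x)\ge g(0)=1$. Hence, whenever $|x|\le h$,

$$
e^{x}\le e^{x^2/6}\Big(1+x+\frac{x^2}{3}\Big)\le e^{h^2/6}\Big(1+x+\frac{h^2}{3}\Big). \tag{5}
$$

Second, fix a round $k\le t$ and put

$$
h=\frac{\eta a_k\varepsilon}{2},\qquad q_i=\frac{w_{i,k-1}}{W_{k-1}},\qquad u_i=\eta a_k\,l(f_{i,k},y_k),\qquad u=\eta a_k\,l(p_k,y_k).
$$

Then $|h-u_i|\le h$, and $\sum_i q_iu_i\ge u$ by convexity. Averaging Eq. (5) at the points $x=h-u_i$ and using $1+z\le e^z$, we obtain

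$$
e^{h}\,\frac{W_k}{W_{k-1}}=\sum_{i=1}^{N}q_i\,e^{h-u_i}\le e^{h^2/6}\Big(1+h-u+\frac{h^2}{3}\Big)\le e^{h-u+h^2/2}. \tag{6}
$$

Cancel $e^h$ and multiply over $k=1,\dots,t$. Since $h^2/2=\eta^2\varepsilon^2a_k^2/8$, this gives

$$
e^{-\eta\min_i L_{i,t}}\le W_t\le N\exp\Big(-\eta L_t+\frac{\eta^2\varepsilon^2}{8}\sum_{k=1}^{t}a_k^2\Big). \tag{7}
$$

Taking logarithms and dividing by $\eta$ proves Eq. (3). (Proof end)

**Optimization of the upper bound.** Fix the horizon $t$ and write $V_t=\sum_{k=1}^t a_k^2$. Suppose that $N\ge2$, $\varepsilon>0$ and $V_t>0$. The product of the two terms in Eq. (3) does not depend on $\eta$, so their sum is smallest when they are equal. This gives

$$
\eta_*=\frac{1}{\varepsilon}\sqrt{\frac{8\ln N}{V_t}},\qquad R_t\le\varepsilon\sqrt{\frac{V_t\ln N}{2}}\quad\text{for }\eta=\eta_*. \tag{8}
$$

With $V_t=(\lambda^{2t}-1)/(\lambda^2-1)$, these are Eqs. (14) and (15) of Ref. 3. For $a_k=\lambda^k$, the value of $V_t$ is larger by the factor $\lambda^2$. For $a_k=1$, we recover the classical bound $\varepsilon\sqrt{t\ln N/2}$ [2].

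**Comparison with earlier proofs.** The passage from a one-round estimate to Eq. (7) is standard [1,2], so we compare the ways of obtaining that estimate. Table 1 lists what each route needs once its cited lemmas are written out.

**Table 1 | Ingredients of the one-round estimate.** The last column is the coefficient of $\varepsilon^2\eta V_t$ in the resulting regret bound.

| Route | Ingredients | Constant |
|---|---|---|
| Chord [4,6] | Reduction to a two-point distribution; two derivatives of $\ln(1-\mu+\mu e^s)-\mu s$; a bound on the second derivative, uniform in $\mu$ and $s$; Taylor's theorem | $1/8$ |
| Change of measure [7] | Two derivatives of $\ln \mathbb{E}e^{sX}$; identification of the second as a variance under a tilted distribution; a bound on the variance of a bounded variable; Taylor's theorem | $1/8$ |
| Quadratic bound [10] | Proof and averaging of $e^{-u}\le1-u+u^2/2$ for $u\ge0$; $1+z\le e^z$ | $1/2$ |
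| This paper | Proof and averaging of Eq. (5); $1+z\le e^z$ | $1/8$ |

The change-of-measure argument is the shortest earlier proof with the full constant that we know. It differentiates twice a function that depends on the whole distribution of the losses, and it needs a separate inequality for an auxiliary family of distributions. In the present proof, the only function differentiated is the fixed function $g$, and only the sign of $x^3$ is used. The distribution enters once, when an affine function is averaged in Eq. (6). The proof therefore has the same steps as the elementary argument in the third row, without its loss of a factor of four.

## Discussion

The first inequality in Eq. (5) is Delyon's [11], and we claim no novelty for it or for its verification by calculus. Ref. 12 surveys the martingale inequalities to which his work belongs. Measuring a bounded variable from the midpoint of its range is also familiar, since it is the usual way to bound its variance [7]. We are not aware of an earlier proof that combines the two to obtain the constant $1/8$.

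The choice of centre is what preserves the constant. A variable with a range of length $2h$ can deviate from its mean by almost $2h$, and its variance can be $h^2$. Inserting these worst cases into Delyon's inequality gives the exponent $(2h)^2/6+h^2/3=h^2$, which is twice too large. Deviations from the midpoint never exceed $h$, and the exponent becomes $h^2/6+h^2/3=h^2/2$. The linear term no longer averages to zero, but $1+z\le e^z$ carries it into the exponent at no further cost.

The same calculation proves Hoeffding's lemma itself. For a random variable $X\in[a,b]$ and a real number $s$, apply Eq. (5) with $x=s\,(X-(a+b)/2)$ and $h=|s|(b-a)/2$. Taking expectations and using $1+z\le e^z$ gives $\mathbb{E}e^{sX}\le\exp\big(s\,\mathbb{E}X+s^2(b-a)^2/8\big)$. The proof can thus be substituted in other analyses that cite the lemma, including that of Ref. 5.

## Methods

The two remarks below are not needed for the proof of Eq. (3).

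**Range of the loss.** Ref. 3 describes $\varepsilon$ as the maximum of $|l|$, and its proof applies Hoeffding's lemma on an interval of length $\varepsilon$. These two uses agree for nonnegative losses, such as the absolute and squared errors considered there. Adding a constant to $l$ changes neither $p_k$ nor $R_t$, so Eq. (3) holds whenever the experts' losses lie in an interval of length $\varepsilon$.

For signed losses, the condition $|l|\le\varepsilon$ alone does not imply Eq. (4). Take $l(p,y)=py$ on $[-1,1]^2$, two experts advising $1$ and $-1$, and $y_1=1$. Then $p_1=0$ and $R_1=1$, whereas the right-hand side of Eq. (4) with $\varepsilon=1$ and $\eta=2$ is $(\ln2)/2+1/4<1$. Under that weaker condition, Eq. (3) holds with $2\varepsilon$ in place of $\varepsilon$.

**Choice of the coefficients.** The numbers $1/6$ and $1/3$ need not be guessed. An inequality $e^{x-\alpha x^2}\le1+x+\beta x^2$ with $\alpha,\beta\ge0$ would put $(\alpha+\beta)h^2$ in place of $h^2/2$ in Eq. (6). Near $x=0$,

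$$
1+x+\beta x^2-e^{x-\alpha x^2}=\Big(\alpha+\beta-\frac12\Big)x^2+\Big(\alpha-\frac16\Big)x^3+O(x^4). \tag{9}
$$

Nonnegativity requires $\alpha+\beta\ge1/2$. In the case of equality, the cubic term must vanish as well, which forces $\alpha=1/6$ and $\beta=1/3$. Delyon's inequality is therefore the only one of this form that gives the constant $1/8$.
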